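# Zero-lag Synchronization of Discrete-time Linear Agents to Moving References under Unknown Constant Communication Delays: Exact Conditions and Scale-free Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when identical discrete-time linear agents, coupled through relative outputs with unknown constant delays, can synchronize without lag to a moving reference. The agents are stabilizable, detectable and at most weakly unstable. The reference comes from a known exosystem with eigenvalues on the unit circle, and models and measurements are exact. Given a common clock, one scale-free protocol succeeds on every network on which any distributed strategy can succeed, even a strategy that knows the graph and the delays. These networks are characterized by greatest common divisors of walk delays. On strongly connected graphs a linear time-varying protocol suffices. Without a common clock, a protocol that works on all networks can track only constant references. A randomized protocol removes the need for the clock when the two-way links connect all agents and have equal delays in both directions.

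## 1 Introduction

When an agent compares its present output with the delayed outputs of its neighbors, the difference need not vanish even if all agents move together. The literature on unknown delays has avoided this difficulty in two ways.

1. The reference is taken to be constant. Liu, Nojavanzadeh, Saberi and Stoorvogel [1] design a scale-free protocol for this case, meaning one that is independent of the graph, its size and the delays. They also identify the admissible constants.
2. The reference moves, but each agent is allowed to lag behind it [2].

Barkai and Morărescu [3] show that, for standard linear time-invariant couplings, constants are the only agreement trajectories that survive arbitrary transmission delays. Exact synchronization to moving trajectories is known for known delays on acyclic graphs [4], for links whose minimal delay is known and attained [5], and through distributed observers under irregular communication [6]. In [4, 5, 6], each agent measures its own state or output and can handle each neighbor's message separately. The model of [1] offers neither: an agent receives only weighted sums of relative quantities.

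This paper determines which references can be tracked exactly in that model, for stabilizable, detectable and at most weakly unstable agents and exosystems with eigenvalues on the unit circle. We allow the agents that measure their own tracking error to use it as a separate signal. For references that a single agent can produce, the only obstruction comes from *shared motions*, that is, references that are also free responses of the agent. Our contributions are as follows.

- We give a necessary and sufficient solvability condition for each individual network. With a common clock, one finite-dimensional scale-free protocol succeeds whenever the condition holds. When it fails, the same protocol minimizes the worst-case steady-state error (Theorem 1).
- We characterize solvability on all networks, on all strongly connected networks, and on all reciprocal networks. With a common clock, linear protocols suffice in each case (Theorems 2 and 3).
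- Without a common clock, the constants found in [1] are the only references that one protocol can track on all networks, even if it is nonlinear or randomized. On reciprocal networks, a randomized protocol needs no clock (Theorem 4).

Several ingredients are borrowed. The additional information exchange is that of [1]. Exchanging estimates in the moving frame of the exosystem is standard (see [5, Remark 3]), as is averaging information matrices [7]. The time shift in Theorem 4(a) is the ambiguity between clock offsets and delays [8], and Theorem 4(b) adapts two-way time transfer [9] to summed signals. Greatest common divisors of loop delays also occur, with a different role, in chaos synchronization [10].

### Notations and preliminaries

Let $\mathscr P^d$ be the space of sequences $v:\mathbb Z\to\mathbb R^d$ that are finite sums of terms $ck^s\lambda^k$ with $c\in\mathbb C^d$, $s\in\mathbb Z_{\ge0}$ and $|\lambda|=1$. The shift is $(\sigma v)(k)=v(k+1)$. We use two elementary facts.

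- **(F1)** A member of $\mathscr P^d$ that tends to zero as $k\to\infty$ is zero.
- **(F2)** Every nonzero real polynomial in $\sigma$ maps $\mathscr P^d$ onto itself.

A sequence $v$ is *$t$-periodic* if $\sigma^tv=v$, so every sequence is $0$-periodic. It is *periodic* if it is $t$-periodic for some $t>0$. We set $\gcd\{0\}=0$. Convergence is called *rapid* if the error is $O(k^{-s})$ for every $s$.

A graph on $\{1,\dots,N\}$ has weights $a_{ij}\ge0$ with $a_{ii}=0$, and an edge from $j$ to $i$ when $a_{ij}>0$. We write $d_{in}(i)=\sum_ja_{ij}$. Walks may repeat nodes and may have length zero. The set of nodes with a walk to $i$ is denoted by $\mathcal U_i$.

## 2 Problem Formulation

Consider $N$ agents
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=Cx_i(k),\tag{1}$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, $y_i\in\mathbb R^p$, and an exosystem $x_r(k+1)=Sx_r(k)$, $y_r=C_rx_r$, whose state is unknown.

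**Assumption 1.** $(A,B)$ is stabilizable and $(A,C)$ is detectable. The eigenvalues of $A$ lie in the closed unit disc, and those of $S$ lie on the unit circle.

**Definition 1.** A *network* consists of a graph, a set $\mathscr C$ of *roots* from which every node can be reached, and delays $\kappa_{ij}\in\mathbb Z_{\ge0}$ with $\kappa_{ii}=0$. It is *reciprocal* if the two-way links ($a_{ij}a_{ji}>0$) connect all nodes and each of them satisfies $\kappa_{ij}=\kappa_{ji}$.

Let $\iota_i=1$ for $i\in\mathscr C$ and $\iota_i=0$ otherwise. As in [1], agent $i$ measures
$$\zeta_i(k)=\sum_ja_{ij}\big(y_i(k)-y_j(k-\kappa_{ij})\big),\qquad \psi_i(k)=\iota_i\big(y_i(k)-y_r(k)\big).$$
Define
$$b_i=\frac{\iota_i}{2+d_{in}(i)},\qquad \bar d_{ii}=\frac{2-\iota_i}{2+d_{in}(i)},\qquad \bar d_{ij}=\frac{a_{ij}}{2+d_{in}(i)}\quad(j\ne i).$$
Row $i$ of the nonnegative matrix $\bar D=[\bar d_{ij}]$ sums to $1-b_i$. With
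$$(\mathcal D\xi)_i(k)=\sum_j\bar d_{ij}\,\xi_j(k-\kappa_{ij}),$$
the normalized measurement is
$$\bar\zeta_i=\frac{\zeta_i+\psi_i}{2+d_{in}(i)}=y_i-(\mathcal Dy)_i-b_iy_r.\tag{2}$$
Each agent also transmits an internal variable $\xi_i$ over the same network and receives $\hat\zeta_i=\xi_i-(\mathcal D\xi)_i$. It therefore knows $(\mathcal D\xi)_i$.

A *scale-free protocol* is a finite-dimensional system
$$x_{c,i}(k+1)=F\big(k,x_{c,i}(k),\bar\zeta_i(k),\hat\zeta_i(k),\psi_i(k),b_i\big),\qquad (u_i,\xi_i)(k)=H\big(k,x_{c,i}(k)\big),\tag{3}$$
where $F$ and $H$ depend only on $(A,B,C,S,C_r)$. The argument $k$ is the common clock, and the protocol is *clock-free* if it is absent. A *randomized* protocol has a further argument $\omega_i(k)$ in $F$. These variables are i.i.d. over $i$ and $k$ and independent of the initial conditions, and limits are then understood almost surely.

**Problem 1.** For a given network or class of networks, find a scale-free protocol such that
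$$y_i(k)-y_r(k)\to0\quad\text{and}\quad x_i(k)-x_j(k)\to0\qquad\text{for all }i,j,\tag{4}$$
for every reference, every initial time, all initial states and all initial contents of the delayed channels.

Our impossibility results apply to a much larger class of controllers.

**Definition 2.** Let $\mathcal X$ be the spectral subspace of $A$ for its eigenvalues on the unit circle. A *tailored strategy* for a network chooses each $u_i(k)$, $k\ge0$, as an arbitrary function of
$$\{\zeta_j(s),\psi_j(s):\ 0\le s\le k,\ j\in\mathcal U_i\}.$$
The functions may depend on $i$, $k$, the graph, the roots and the delays. The strategy is tested only on *free initial conditions*, for which $x_j(0)\in\mathcal X$ and $x_j(k)=(A|_{\mathcal X})^kx_j(0)$ for $k\le0$.

Any scheme that passes messages along the edges and starts from fixed internal states is a tailored strategy, whatever its memory and message size. This includes (3).

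## 3 Main Results

We first treat individual networks, then linear protocols and classes of networks, and finally clock-free protocols. The conditions involve the following subspaces of $\mathscr P^p$:

- $\mathscr R$, the references generated by the exosystem;
- $\mathscr F=\{k\mapsto C(A|_{\mathcal X})^kx:\ x\in\mathcal X\}$, the persistent free responses;
- $\mathscr H=\mathscr F\cap\mathscr R$, the *shared motions*;
- $\mathscr Y=\{Cx:\ x\in\mathscr P^n,\ u\in\mathscr P^m,\ \sigma x=Ax+Bu\}$, the outputs that one agent can produce.

The inclusion $\mathscr R\subseteq\mathscr Y$ holds if the usual regulator equations are solvable. It also holds for every right-invertible agent, as the proof of Lemma 1 shows.

The delay of a walk is the sum of the delays on its edges. For each agent define
$$\tau_i=\gcd\{\text{delays of walks from }\mathscr C\text{ to }i\},\qquad g_i=\gcd\{\tau_l:\ l\in\mathscr C\cap\mathcal U_i\}.$$
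Thus $g_i$ is the gcd of the delays of the root-to-root walks upstream of $i$. The solvability condition is:

> **(G)** For every agent $i$, each $g_i$-periodic shared motion is $\tau_i$-periodic.

### 3.1 Necessary and sufficient solvability condition and protocol design for an arbitrary network

Suppose $\mathscr R\subseteq\mathscr Y$. Let $\mathscr V=\mathscr F+\mathscr R$ and $\nu=\dim\mathscr V$. Fix an inner product on $\mathscr V$ and represent its members by coordinates in an orthonormal basis. Then $\sigma$ is a $\nu\times\nu$ matrix with eigenvalues on the unit circle, so $\|\sigma^{\pm k}\|$ grows at most polynomially.

**Step I.** Extend a basis of $\mathscr F$ to a basis of $\mathscr V\subseteq\mathscr Y$. To each basis element assign a pair $(x,u)$ that produces it, using the free motion in $\mathcal X$ with $u=0$ for the elements of $\mathscr F$. Linear extension gives polynomially bounded maps $\Pi(k):\mathscr V\to\mathbb R^n$ and $\Gamma(k):\mathscr V\to\mathbb R^m$ with
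$$\Pi(k+1)=A\Pi(k)+B\Gamma(k),\qquad C\Pi(k)v=v(k).\tag{5}$$
By detectability, a free motion in $\mathcal X$ is determined by its output. Hence the sequences $\Pi(k)f$, $f\in\mathscr F$, are exactly the free motions in $\mathcal X$.

By the Cayley–Hamilton theorem, a member of $\mathscr V$ is determined by $\nu$ consecutive values. Choose a linear map $W:(\mathbb R^p)^\nu\to\mathscr V$ with $W(v(0),\dots,v(1-\nu))=v$ for all $v\in\mathscr V$. For a signal $e$, put
$$[e](k)=\sigma^{-k}W\big(e(k),\dots,e(k+1-\nu)\big)\in\mathscr V.$$
If $e(k)-v(k)\to0$ exponentially for some $v\in\mathscr V$, then $[e](k)\to v$ exponentially.

Choose $K$ such that $A-BK$ is Schur stable. All our protocols contain the equations
$$\begin{aligned}
\chi_i(k+1)&=A\chi_i+Bu_i, & u_i&=\Gamma(k)\hat s_i-K\big(\chi_i-\Pi(k)\hat s_i\big),\\
\alpha_i&=\big[\bar\zeta_i-C\chi_i+(\mathcal DC\chi)_i\big], & \beta_i&=\big[\psi_i-\iota_iC\chi_i\big].
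\end{aligned}\tag{6}$$
Here and below, omitted time arguments equal $k$. The protocols differ in how they generate $\hat s_i(k)\in\mathscr V$.

**Step II.** If each agent transmits $\sigma^k\hat v_j(k)$ and multiplies the received sum by $\sigma^{-k}$, then agent $i$ obtains
$$(\mathcal D_\sigma\hat v)_i(k)=\sum_j\bar d_{ij}\,\sigma^{-\kappa_{ij}}\hat v_j(k-\kappa_{ij})$$
without knowing any delay. Let $P_1$ and $P_2$ be the orthogonal projections of $\mathscr V$ onto $\mathscr F^\perp$ and $\mathscr R^\perp$, and let $\varepsilon_k=e^{-\sqrt{|k|}}$.

**Protocol 1** consists of (6) and
$$\boxed{\begin{aligned}
\hat v_i(k+1)&=(\mathcal D_\sigma\hat v)_i+\alpha_i,\\
\hat\Phi_i(k+1)&=(\mathcal D_\sigma\hat\Phi)_i+b_iI,\\
\hat M_i(k+1)&=(\mathcal D\hat M)_i+b_i\big(P_1+P_2+(I-\hat\Phi_i)^{\mathsf T}(I-\hat\Phi_i)\big),\\
\hat\eta_i(k+1)&=(\mathcal D\hat\eta)_i+b_i\big((I-\hat\Phi_i)^{\mathsf T}(\hat v_i-\beta_i)-P_1\beta_i\big),\\
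\hat s_i&=(I-\hat\Phi_i)\big(\hat M_i^{\mathsf T}\hat M_i+\varepsilon_kI\big)^{-1}\hat M_i^{\mathsf T}\hat\eta_i-\hat v_i,
\end{aligned}}\tag{7}$$
where $\hat v_i,\hat\eta_i\in\mathscr V$ and $\hat\Phi_i,\hat M_i$ are $\nu\times\nu$ matrices.

The choice $\hat s_i=-\hat v_i$ would make agent $i$ follow an average of delayed copies of the reference. The second equation learns this averaging operator. A root can compare the average with the reference itself, and the third and fourth equations pass what it learns downstream.

**Theorem 1.** *Let Assumption 1 hold. If $\mathscr R\not\subseteq\mathscr Y$, some reference cannot be tracked by any input. If $\mathscr R\subseteq\mathscr Y$, the following are equivalent for every network:*

1. *Protocol 1 solves Problem 1 on this network.*
2. *Some tailored strategy achieves $y_i-y_r\to0$ for all $i$, all references and all free initial conditions.*
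3. *Condition (G) holds.*

*Moreover, if $\mathscr R\subseteq\mathscr Y$, then on every network and for every $i$, Protocol 1 minimizes*
$$\mathcal E_i=\sup\ \limsup_{k\to\infty}|y_i(k)-y_r(k)|\in[0,\infty]$$
*among all tailored strategies. The supremum is over free initial conditions and references with $\|y_r\|\le1$ in the chosen norm of $\mathscr V$.*

The proof uses four lemmas.

**Lemma 1.** *If $y\in\mathscr P^p$ and some solution of (1) satisfies $Cx(k)-y(k)\to0$, then $y\in\mathscr Y$.*

*Proof.* Let $\Sigma(z)=\begin{pmatrix}A-zI&B\\C&0\end{pmatrix}$ have normal rank $r$. Choose unimodular real polynomial matrices $U,V$ such that $U\Sigma V$ is in Smith form. The last $n+p-r$ rows of $U\Sigma$ vanish, and $\Sigma(\sigma)\binom xu=\binom0{Cx}$. Hence the last $n+p-r$ entries of $U(\sigma)\binom0y$ tend to zero, and they vanish by (F1).

By (F2), the diagonal system $(U\Sigma V)(\sigma)w=U(\sigma)\binom0y$ now has a solution $w\in\mathscr P^{n+m}$. Then $\Sigma(\sigma)V(\sigma)w=\binom0y$, so $y\in\mathscr Y$. ∎

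**Lemma 2.** *If $\hat e_i(k)\to e_i$ exponentially, then every solution of $\hat v_i(k+1)=(\mathcal D_\sigma\hat v)_i+\hat e_i$ converges exponentially to the unique solution of*
$$v_i=\sum_j\bar d_{ij}\sigma^{-\kappa_{ij}}v_j+e_i.$$
*With $\mathcal D$ in place of $\mathcal D_\sigma$, convergence is again exponential, and the limit is $\sum_j\gamma_{ij}e_j$, where $\gamma_{ij}>0$ for $j\in\mathcal U_i$ and $\gamma_{ij}=0$ otherwise.*

*Proof.* Every node can be reached from a root, so all row sums of $\bar D^N$ are less than one. Thus $\bar D^s\to0$ exponentially. Let $\bar\kappa$ be the largest delay, and choose $s\ge1$ with
$$\|\bar D^s\|_\infty\max_{0\le t\le s\bar\kappa}\|\sigma^{-t}\|\le\tfrac12.$$
Substitute the unforced recursion into itself $s$ times. This bounds $\max_i\|\hat v_i(k)\|$ by half of its maximum over the times $k-s-s\bar\kappa,\dots,k-s$. The recursion is therefore an exponentially stable time-invariant system, which proves the first claim. The same argument applies with $\sigma$ replaced by $I$, and then $[\gamma_{ij}]=\sum_{s\ge0}\bar D^s$. ∎

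In particular, there are unique matrices $\Phi_i$ satisfying
$$\Phi_i=\sum_j\bar d_{ij}\sigma^{-\kappa_{ij}}\Phi_j+b_iI.\tag{8}$$

**Lemma 3.** *We have $\Phi_i=\sum_{t\ge0}\pi_{it}\sigma^{-t}$, where $(\pi_{it})_t$ is an exponentially decaying probability distribution whose support is the set of delays of walks from $\mathscr C$ to $i$. Moreover,*
$$\ker(I-\Phi_i)=\ker(I-\sigma^{\tau_i}).$$

*Proof.* Iterating (8) gives the series. Here $\pi_{it}$ is the sum of $\bar d_{i_0i_1}\cdots\bar d_{i_{s-1}i_s}b_{i_s}$ over all index sequences with $i_0=i$, $s\ge0$ and total delay $t$. Staying at a node adds no delay, so the support is as stated. The total mass is $(\sum_s\bar D^sb)_i=1$, since $b=(I-\bar D)\mathbf 1$. The decay follows from $t\le s\bar\kappa$.

If $\tau_i=0$, then $\Phi_i=I$. Otherwise consider $\phi(z)=\sum_t\pi_{it}z^{-t}$, which is analytic near the unit circle. On the circle, $\phi(z)=1$ if and only if $z^t=1$ throughout the support, that is, $z^{\tau_i}=1$. At these points $z\phi'(z)=-\sum_tt\pi_{it}\ne0$. Hence $(1-\phi(z))/(1-z^{\tau_i})$ is analytic and nonzero near the circle, and its value at $\sigma$ is invertible. ∎

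It follows that
$$\mathscr N_i:=\mathscr H\cap\bigcap_{l\in\mathscr C\cap\mathcal U_i}\ker(I-\Phi_l)$$
is the space of $g_i$-periodic shared motions. Consequently,
$$\text{(G)}\iff(I-\Phi_i)\mathscr N_i=0\ \text{ for all }i.\tag{9}$$

**Lemma 4.** *Under (6), there are $f_i\in\mathscr F$, determined by the initial conditions, such that exponentially*
$$\alpha_i\to f_i-\sum_j\bar d_{ij}\sigma^{-\kappa_{ij}}f_j-b_iy_r,\qquad \beta_i\to\iota_i(f_i-y_r).\tag{10}$$
*If $\hat s_i\to s_i$ rapidly, then $x_i(k)-\Pi(k)(f_i+s_i)\to0$. In particular, (4) holds if $s_i=y_r-f_i$ for all $i$.*

*Proof.* The difference $x_i-\chi_i$ is a free motion of (1). It therefore equals $\Pi(k)f_i$, for some $f_i\in\mathscr F$, plus an exponentially decaying term. Now (10) follows from (2) and (5).

By (5) and (6), $\delta_i=\chi_i-\Pi(k)s_i$ satisfies
$$\delta_i(k+1)=(A-BK)\delta_i+B\big(\Gamma(k)+K\Pi(k)\big)(\hat s_i-s_i).$$
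The last term tends to zero, because $\Gamma$ and $\Pi$ are polynomially bounded. Hence $\delta_i\to0$. ∎

*Proof of Theorem 1.* The first assertion is Lemma 1, and $1\Rightarrow2$ is immediate.

*Limit of Protocol 1.* By Lemma 2, (8) and (10), we have exponential convergence
$$\hat\Phi_i\to\Phi_i,\qquad \hat v_i\to f_i-\Phi_iy_r.$$
At a root, therefore, $\hat v_i-\beta_i\to(I-\Phi_i)y_r$ and $-P_1\beta_i\to P_1y_r$. Also $P_2y_r=0$. A second application of Lemma 2 gives $\hat M_i\to M_i$ and $\hat\eta_i\to M_iy_r$ exponentially, where
$$M_i=\sum_l\gamma_{il}b_l\big(P_1+P_2+(I-\Phi_l)^{\mathsf T}(I-\Phi_l)\big).$$
All terms are positive semidefinite, and $\gamma_{il}b_l>0$ exactly on the nonempty set $\mathscr C\cap\mathcal U_i$. Thus $\ker M_i=\mathscr N_i$.

Let $h_i$ be the orthogonal projection of $y_r$ onto $\mathscr N_i$. Diagonalizing $M_i$ gives
$$(M_i^2+\varepsilon_kI)^{-1}M_i^2y_r=y_r-h_i+O(\varepsilon_k).$$
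This inverse and the one in (7) both have norm at most $\varepsilon_k^{-1}$. Replacing the limits by their estimates therefore changes the left side by $O(\varrho^k\varepsilon_k^{-2})$ for some $\varrho<1$. Hence $\hat s_i$ converges rapidly to
$$(I-\Phi_i)(y_r-h_i)-f_i+\Phi_iy_r=y_r-f_i-(I-\Phi_i)h_i.$$
By Lemma 4, on every network,
$$x_i(k)-\Pi(k)\big(y_r-(I-\Phi_i)h_i\big)\to0.\tag{11}$$
Together with (9), this proves $3\Rightarrow1$. It also shows that Protocol 1 has
$$\mathcal E_i=\sup_{h\in\mathscr N_i,\ \|h\|\le1}\ \limsup_{k\to\infty}\big|\big((I-\Phi_i)h\big)(k)\big|.\tag{12}$$

*Lower bound.* Fix a tailored strategy, an agent $i$ and $h\in\mathscr N_i$. By Lemma 3, $\Phi_jh\in\mathscr F$ for every $j$. Consider the two experiments
$$y_r=\pm h,\qquad x_j(k)=\pm\Pi(k)\Phi_jh\quad(k\le0,\ j=1,\dots,N).$$
In them, $y_j$ equals $\pm\Phi_jh$ plus the zero-state response to $u_j$.

By (2) and (8), the contributions of $\pm\Phi_jh$ and $\pm h$ cancel in every $\bar\zeta_j$. For $j\in\mathcal U_i$ they also cancel in $\psi_j$, because $\iota_j(\Phi_j-I)h=0$. So the measurements of the agents in $\mathcal U_i$ depend only on the earlier inputs of those agents. Since $\mathcal U_j\subseteq\mathcal U_i$ for $j\in\mathcal U_i$, induction on $k$ shows that these inputs coincide in the two experiments.

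The two tracking errors of agent $i$ thus differ by $2(I-\Phi_i)h$. One of them has upper limit at least $\limsup_k|((I-\Phi_i)h)(k)|$, so no tailored strategy improves on (12). If both errors tend to zero, then $(I-\Phi_i)h=0$ by (F1). With (9), this proves $2\Rightarrow3$. ∎

**Remark 1.** The necessity proof compares only two experiments, which can be run with the same random variables. Hence (G) and $\mathscr R\subseteq\mathscr Y$ are also necessary for randomized protocols.

### 3.2 Linear protocol design and solvability conditions for classes of networks

Suppose again that $\mathscr R\subseteq\mathscr Y$. Choose a complement $\mathscr R'$ of $\mathscr H$ in $\mathscr R$, so that $\mathscr V=\mathscr F\oplus\mathscr R'$. Let $P$ be the projection onto $\mathscr R'$ along $\mathscr F$.

**Protocol 2** consists of (6), $\hat s_i=\hat r_i-\hat v_i$, and
$$\boxed{\hat r_i(k+1)=(\mathcal D\hat r)_i-P\alpha_i,\qquad \hat v_i(k+1)=(\mathcal D_\sigma\hat v)_i+(I-P)\alpha_i.}\tag{13}$$
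It uses only $\bar\zeta_i$ and $\hat\zeta_i$. It therefore has the form considered in [1], with time-varying matrices.

To handle nonconstant shared motions, we add a slow correction. Choose a basis of the complexification of $\mathscr H$ in which $\sigma$ is block diagonal with blocks $\lambda e^{T}$, where each $T$ is an upper shift matrix. Take real basis vectors for real $\lambda$, and conjugate ones for conjugate eigenvalues. Let $J$ be the real operator on $\mathscr H$ with the corresponding blocks $T^{\mathsf T}$. Define
$$G_k=2^{-s/2}(I+J/s)\qquad\text{for }2^s\le k<2^{s+1},\ s\ge1,$$
and $G_k=0$ for $k<2$. Let $Q$ be any projection of $\mathscr V$ onto $\mathscr H$.

**Protocol 3** consists of (6), (13) and, with $\hat h_i,\hat\varphi_i\in\mathscr H$,
$$\boxed{\begin{aligned}
\hat\varphi_i(k+1)&=(\mathcal D_\sigma\hat\varphi)_i+b_i\hat h_i,\\
\hat h_i(k+1)&=(\mathcal D\hat h)_i+b_i\hat h_i+b_iG_k\big(Q(\hat v_i-\beta_i-\hat r_i)-\hat h_i+\hat\varphi_i\big),\\
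\hat s_i&=\hat r_i-\hat v_i+\hat h_i-\hat\varphi_i.
\end{aligned}}\tag{14}$$

**Theorem 2.** *Let Assumption 1 hold and let $\mathscr R\subseteq\mathscr Y$.*

*(a) If every shared motion is constant, the linear Protocol 2 solves Problem 1 on every network.*

*(b) The linear Protocol 3 solves Problem 1 on every strongly connected network that satisfies (G).*

*Proof.* Write $y_r=r+h$ with $r=Py_r$ and $h\in\mathscr H$. By (10), $P\alpha_i\to-b_ir$. Lemma 2 gives exponential convergence
$$\hat r_i\to r,\qquad \hat v_i\to f_i-\Phi_ih.\tag{15}$$
If $h$ is constant, then $\Phi_ih=h$, and (a) follows from Lemma 4.

For (b), put $\tilde h_i=h-\hat h_i$ and $\tilde\varphi_i=\Phi_ih-\hat\varphi_i$. By (15) and Lemma 4, it suffices to prove that $\tilde h_i-\tilde\varphi_i\to0$ rapidly. At a root, $\hat v_i-\beta_i-\hat r_i\to(I-\Phi_i)h$. Up to an exponentially decaying input, we thus have
$$\begin{aligned}
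\tilde h_i(k+1)&=(\mathcal D\tilde h)_i+b_i\tilde h_i-b_iG_k(\tilde h_i-\tilde\varphi_i),\\
\tilde\varphi_i(k+1)&=(\mathcal D_\sigma\tilde\varphi)_i+b_i\tilde h_i.
\end{aligned}\tag{16}$$
Stack present and delayed values, and call the system matrix $\mathbf A(G_k)$. By strong connectivity, $g_i=g$ and $\mathscr N_i=\mathscr N$ do not depend on $i$. We proceed in three steps.

*1. Reduction to $\mathscr H/\mathscr N$.* For $G=0$, the first equation of (16) is governed by a stochastic matrix on the pairs (node, age). This matrix has a single recurrent class, which contains all pairs $(i,0)$ and is aperiodic because $\bar d_{ii}>0$. Let $\varpi_i>0$ be the stationary weight of $(i,0)$. The second equation is stable by Lemma 2.

Hence $\mathbf A(0)$ has the semisimple eigenvalue $1$, and its other eigenvalues lie in the open unit disc. The eigenspace consists of the constant solutions $\tilde h_i=v$, $\tilde\varphi_i=\Phi_iv$ with $v\in\mathscr H$, and we identify it with $\mathscr H$. The eigenprojection takes the stationary average of the $\tilde h$ components. The compression of $\mathbf A(G)$ to this eigenspace is therefore $I-GM$, where
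$$M=\sum_i\varpi_ib_i(I-\Phi_i)=\sum_t\rho_t(I-\sigma^{-t}),\qquad \rho_t=\sum_i\varpi_ib_i\pi_{it}\ge0.$$
The support of $(\rho_t)$ has gcd $g$.

Every $\mathbf A(G)$ fixes the subspace $\mathscr N$ pointwise. By (9), each $\tilde h_i-\tilde\varphi_i$ vanishes on this subspace. It is therefore enough to prove rapid decay in the quotient of the state space by $\mathscr N$.

We use the standard reduction for a semisimple eigenvalue [11, Chapter II]: under a perturbation of size $\epsilon$, the nearby eigenvalues are those of a matrix within $O(\epsilon^2)$ of the compression to the unperturbed eigenspace. In the quotient, the eigenvalues of $\mathbf A(G)$ near $1$ are thus those of $I-GM+O(\|G\|^2)$ on $\mathscr H/\mathscr N$. The remaining eigenvalues stay uniformly inside the unit disc for small $G$.

*2. Location of the eigenvalues.* If $g=0$, then $\mathscr N=\mathscr H$ and no eigenvalue near $1$ remains. Let $g>0$. On a block $\lambda e^T$ we have $M=c_0I+c_1T+c_2T^2+\cdots$, with
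$$c_0=\sum_t\rho_t(1-\lambda^{-t}),\qquad c_1=\sum_tt\rho_t\lambda^{-t}.$$

- If $\lambda^g\ne1$, then $\operatorname{Re}c_0>0$, and the eigenvalues of $(I+J/s)M$ on this block tend to $c_0$ as $s\to\infty$.
- If $\lambda^g=1$, then $c_0=0$ and $c_1>0$. Since $T^{\mathsf T}T=\operatorname{diag}(0,1,\dots,1)$, the block of $(I+J/s)M$ is upper triangular with diagonal $(0,c_1/s,\dots,c_1/s)$.

The first basis vectors of the blocks of the second kind span the complexification of $\mathscr N$. So on $\mathscr H/\mathscr N$ the eigenvalues of $(I+J/s)M$ are bounded and, for large $s$, have real parts at least a positive constant times $1/s$.

Adding a matrix of size $O(2^{-s/2})$ moves these eigenvalues by $O(2^{-s/(2\nu)})=o(1/s)$. Hence there is $c>0$ such that, for large $s$ and $2^s\le k<2^{s+1}$, the spectral radius of $\mathbf A(G_k)$ on the quotient is at most $1-c\,2^{-s/2}/s$.

*3. Decay.* These matrices are uniformly bounded and have a fixed size $d$. By Schur triangularization, their $t$-th powers have norm $O\big((1+t)^d\exp(-ct\,2^{-s/2}/s)\big)$. Let $e_s$ be the norm of the quotient state at time $2^s$. For some $\varrho<1$,
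$$e_{s+1}\le O\big(2^{sd}\exp(-c\,2^{s/2}/s)\big)\,e_s+O\big(2^{s(d+1)}\varrho^{2^s}\big).$$
Thus $e_s$ is bounded, and then $e_s=O(\exp(-2^{s/3}))$. For $2^s\le k<2^{s+1}$, the quotient state is $O(k^de_s+k^{d+1}\varrho^{k/2})$, which decays rapidly. ∎

**Theorem 3.** *Let Assumption 1 hold. With a common clock, Problem 1 is solvable on a class below if and only if $\mathscr R\subseteq\mathscr Y$ and the listed condition holds. The protocol can then be chosen linear.*

| Class | Condition |
|---|---|
| All networks | Every shared motion is constant. |
| All strongly connected networks | Every periodic shared motion is constant. |
| All reciprocal networks | Every periodic shared motion has odd least period. |

*Proof.* *Necessity.* Apply Theorem 1 to two agents with $\mathscr C=\{1\}$.

- A single edge from 1 to 2 with $\kappa_{21}=1$ gives $g_2=0$ and $\tau_2=1$. So every shared motion is constant.
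- Two edges with $\kappa_{21}=1$ and $\kappa_{12}=t-1$ give $g_2=t$ and $\tau_2=1$. So every $t$-periodic shared motion is constant, for each $t\ge1$.
- Two edges with $\kappa_{12}=\kappa_{21}=t\ge1$ give $g_2=2t$ and $\tau_2=t$. So no shared motion has least period $2t$.

*Sufficiency.* The first row is Theorem 2(a). For the other rows we verify (G) and apply Theorem 2(b).

In a strongly connected network, $g$ divides the delay of every closed walk, because such a walk can be inserted into a closed walk through a root. If $g=0$, all edge delays vanish, so $\tau_i=0$ and (G) holds. Otherwise let $h$ be a $g$-periodic shared motion, with least period $t$ dividing $g$.

In the second row $t=1$, and there is nothing to prove. In the third row $t$ is odd. It divides $2\kappa_{ij}$, and hence $\kappa_{ij}$, on every two-way link. Every walk can be closed using two-way links, so $t$ divides the delay of every walk. In particular, $t$ divides $\tau_i$. ∎

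### 3.3 Solvability conditions and protocol design without a common clock

Let $\mathscr Y_r=\{Cx:\ Ax+Bu=x\text{ for some }u\}$ be the set of constants from [1].

On reciprocal networks the agents can build their own clock. Agent $i$ stores an integer clock $\theta_i$, a positive integer counter $n_i$, a sign $q_i\in\{\pm1\}$, two real variables $\mu_i,\mu_i'$ and a running sum. All initial values are arbitrary. Let $\omega_i(k)$ equal $-1$ with probability $1/4$, and $1$ otherwise. The agent runs
$$\boxed{\begin{aligned}
n_i(k+1)&=n_i+1,\qquad q_i(k+1)=\omega_iq_i,\\
\mu_i(k+1)&=(\mathcal Dq)_i,\\
\mu_i'(k+1)&=(2\theta_i+1)(\mathcal Dq)_i-(\mathcal D(q\theta))_i,\\
\Delta_i&=q_i\big((\mathcal D\mu')_i-\theta_i(\mathcal D\mu)_i\big),
\end{aligned}}\tag{17}$$
where $(q\theta)_j=q_j\theta_j$.

*Epoch $s$* of agent $i$ consists of the times at which $s^7\le n_i<(s+1)^7$. At the last step of epoch $s$, the agent increases $\theta_i$ by 2 if the average of $\Delta_i$ over the epoch exceeds $1/s$. In all other cases it increases $\theta_i$ by 1. The random sign lets an agent pick out the echo of its own message from the summed signal.

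**Theorem 4.** *Let Assumption 1 hold.*

*(a) A clock-free protocol, possibly nonlinear or randomized, that solves Problem 1 on all networks exists if and only if every reference is a constant in $\mathscr Y_r$. The same holds for the class of all strongly connected networks.*

*(b) Let $\mathscr R\subseteq\mathscr Y$. Combine (17) with Protocol 1 or 3, in which each agent replaces the clock argument $k$ by $\theta_i(k)$. This randomized clock-free protocol solves Problem 1 on every reciprocal network that satisfies (G).*

By Remark 1, part (b) is exact. In particular, the last row of Theorem 3 also characterizes solvability by randomized clock-free protocols.

*Proof.* (a) Sufficiency is [1, Theorem 2]. It states that, for agents satisfying Assumption 1, one linear time-invariant scale-free protocol achieves (4) on every network for every constant $y_r\in\mathscr Y_r$.

For necessity, take two agents with $a_{12}=a_{21}=1$ and $\mathscr C=\{1\}$. Consider a solution from time 0 with $(\kappa_{12},\kappa_{21})=(1,0)$. Delay all variables of agent 2, including its random inputs, by one step, and leave agent 1 unchanged.

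The protocol is clock-free and agent 2 does not measure $y_r$. The result is therefore a solution from time 1 with $(\kappa_{12},\kappa_{21})=(0,1)$. Its random inputs are again i.i.d. and independent of its initial condition. Applying (4) to both solutions gives
$$x_1(k)-x_2(k)\to0,\qquad x_1(k)-x_2(k-1)\to0.$$
Thus $x_2(k+1)-x_2(k)\to0$. Since $Cx_2-y_r\to0$, the reference is constant by (F1). Moreover,
$$\begin{pmatrix}A-I&B\\C&0\end{pmatrix}\begin{pmatrix}x_2(k)\\u_2(k)\end{pmatrix}\to\begin{pmatrix}0\\y_r\end{pmatrix}.$$
The image of a matrix is closed, so $y_r\in\mathscr Y_r$.

(b) Fix the network and the initial conditions. The offset $\theta_i(k)-k$ has a constant integer value $o_i^s=O(s)$ during epoch $s$ of agent $i$. Put $t_{ijl}=\kappa_{ij}+\kappa_{jl}+1$ and $Z_{ijl}(k)=q_i(k)q_l(k-t_{ijl})$. Expanding (17) gives, for large $k$,
$$\Delta_i(k)=\sum_{j,l}\bar d_{ij}\bar d_{jl}Z_{ijl}(k)\Big(2\theta_j(k-\kappa_{ij}-1)+1-\theta_l(k-t_{ijl})-\theta_i(k)\Big).$$
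The counters differ by constants. So at all but $O(1)$ times of epoch $s$, the last factor equals
$$2o_j^s-o_l^s-o_i^s+\kappa_{jl}-\kappa_{ij},\tag{18}$$
and at the remaining times it is $O(s)$.

If $l\ne i$, then $\mathbb E[Z_{ijl}(k)Z_{ijl}(k')]=4^{-|k-k'|}$. If $l=i$, then $Z_{iji}(k)$ is a product of $t_{iji}$ consecutive values of $\omega_i$. It has mean $2^{-t_{iji}}$, and its values at times at least $t_{iji}$ apart are independent.

An epoch has length of order $s^6$. Hence the epoch average of $Z_{ijl}$ has mean square deviation $O(s^{-6})$ from $0$ in the first case, and from $2^{-t_{iji}}$ in the second. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely all these deviations are at most $s^{-9/4}$ for large $s$.

For $l=i$ and $\bar d_{ij}\bar d_{ji}>0$, reciprocity reduces (18) to $2(o_j^s-o_i^s)$. The epoch average of $\Delta_i$ is therefore
$$\sum_j\bar d_{ij}\bar d_{ji}\,4^{-\kappa_{ij}}\,(o_j^s-o_i^s)+O(s^{-5/4}).$$
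For large $s$, an agent with maximal offset stays below the threshold $1/s$ and keeps its offset. If the offsets are not all equal, some agent with minimal offset has a two-way neighbor with a larger offset. Its sum is at least a fixed positive constant, so its offset increases by one.

Consequently the nonnegative integer $\sum_i(\max_jo_j^s-o_i^s)$ decreases strictly until it is zero, and then remains zero. Almost surely, $\theta_i(k)=k+o$ for one integer $o$, all $i$ and all large $k$.

From then on, in the time variable $k+o$, the agents run Protocol 1 or 3 from some initial condition, with reference $\sigma^{-o}y_r\in\mathscr R$. Theorem 1 or Theorem 2(b) gives (4). ∎

## 4 Examples

**Double integrators following a ramp.** Let the agents be double integrators with position output, and let $y_r(k)=c_0+c_1k$ with unknown $c_0$ and $c_1$. Every reference is a shared motion, and only the constant ones are periodic. Condition (G) says that each agent has $g_i>0$ or $\tau_i=0$. In particular, Protocol 3 achieves exact tracking on every strongly connected network, for all delays.

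For two agents with $a_{12}=a_{21}=1$ and $\mathscr C=\{1\}$, equation (8) gives
$$(I-\Phi_1)y_r=c_1(\kappa_{12}+\kappa_{21}).$$
A positive round-trip delay thus reveals the absolute speed, although all measurements are relative. If the edge from 2 to 1 is removed and $\kappa_{21}>0$, no strategy succeeds.

Adding delay can even make the problem solvable. Let agents 1 and 2 have a two-way link without delay, with $\mathscr C=\{1\}$, and let agent 3 listen to agent 2 with delay one. Then $g_3=0$ and $\tau_3=1$, so tracking is impossible. Raising $\kappa_{12}$ to one gives $g_i=1$ for all $i$, and Protocol 1 succeeds.

**The agent used in [1].** This agent is right-invertible, and $\mathscr F$ is spanned by $(-1)^k$, $\cos(\pi k/3)$ and $\sin(\pi k/3)$. If the exosystem generates polynomials and sinusoids with frequencies in $(0,\pi)\setminus\{\pi/3\}$, then $\mathscr H=0$ and Protocol 2 succeeds on every network.

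For sinusoids of frequency $\pi/3$, condition (G) says that $6\mid g_i$ implies $6\mid\tau_i$. For two agents with one root and equal delays in both directions, tracking is then impossible exactly when the delay is congruent to 3 modulo 6.

## 5 Conclusion

Under Assumption 1 and with a common clock, zero-lag synchronization is possible on a network exactly when one agent can produce the references and (G) holds. Knowledge of the graph and of the constant delays does not enlarge the set of solvable cases. For clock-free protocols that must work on all networks, the restriction to constant references in [1] is unavoidable. On reciprocal networks, randomization replaces the clock.

These results are asymptotic and assume exact models and measurements. Convergence rates depend on the network, and signals may grow polynomially. We have not settled whether a deterministic clock-free protocol suffices on reciprocal networks, or whether a linear protocol can match Protocol 1 on all graphs that are not strongly connected.
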